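# Computing the Nearest Correlation Matrix in Nearly Linear Time—The Case of Few Positive Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an $n\times n$ symmetric matrix with diagonal entries at least 1. Higham showed that, for diagonal weights, the rank of the nearest correlation matrix is at most the number of positive eigenvalues of $A$. We strengthen this theorem in two ways. First, for any positive elementwise weights whose squares form a positive semidefinite matrix $L$, the rank is at most the number $r$ of positive eigenvalues of the Hadamard product $L\circ A$. This bound holds for all such $A$ only when $L$ is semidefinite. Second, under the same hypotheses $r$ controls the cost of the solution. We give a randomized algorithm that, in exact arithmetic, attains accuracy $\epsilon$ with $r$ matrix–vector products and $n\,(r\operatorname{rank}L)^{O(1)}$ further operations, up to logarithmic factors in $n$, $1/\epsilon$ and the size of the data. No eigenvalue gap or strict complementarity is assumed. For fixed $r$ and $\operatorname{rank}L$ the time is nearly linear in the size of the input. The number of products is optimal up to logarithmic factors, whereas alternating projections can need $\Omega(n\log(1/\epsilon))$ iterations when $r=2$.

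**Key words.** correlation matrix, nearness problem, inertia, weighted Frobenius norm, randomized algorithm, matrix–vector complexity, semidefinite programming

**AMS subject classifications.** 65F30, 90C22, 68W20

## 1 Introduction

Correlations estimated from incomplete data often fail to form a positive semidefinite matrix. The standard repair replaces the symmetric estimate $A\in\mathbb R^{n\times n}$ by the unique solution $X_*$ of

$$\min\{\,\|A-X\|_H : X=X^T\ge0,\ x_{ii}=1,\ i=1{:}\,n\,\},\qquad \|A\|_H=\|H\circ A\|_F. \tag{1.1}$$

Here $H$ is symmetric with positive entries, $\circ$ is the Hadamard product, and inequalities between symmetric matrices refer to the semidefinite ordering. We write $i_+(A)$ for the number of positive eigenvalues of $A$, and we put

$$L=H\circ H,\qquad G=L\circ A,\qquad k=\operatorname{rank}L.$$

The case $k=1$ is that of the norm $\|W^{1/2}AW^{1/2}\|_F$ with diagonal $W$. It includes the Frobenius norm, and it has $i_+(G)=i_+(A)$.

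In finance there are many more stocks than observations, and $i_+(A)$ is typically much smaller than $n$. Higham [6, Thm. 2.5] proved that

$$\operatorname{rank}X_*\le i_+(A)\qquad\text{if } k=1 \text{ and all } a_{ii}\ge1. \tag{1.2}$$

He used the same property of the iterates to make each step of his alternating projections method cheaper. He gave no bound on the number of steps, and he left open how semidefinite programming techniques could take advantage of such matrices.

Later methods include the dual approach of Malick [11], the Newton method of Qi and Sun [14] with the refinements of Borsdorf and Higham [2], Anderson acceleration [7], and, for general $H$, augmented Lagrangian [15] and interior-point [19] methods. See [12] for a recent survey. Newton's method needs a spectral decomposition at every step, and its quadratic rate is a local one. Interior-point methods have global bounds that are logarithmic in the accuracy $\epsilon$, but their cost is far above $n^2$; see [17] for recent work on general semidefinite programs. For linear objectives with diagonal constraints, nearly linear time is known with a polynomial dependence on $1/\epsilon$ [10], and fast linearly convergent methods exist for certain low-rank problems under strict complementarity [21]. We know of no earlier method for (1.1) that is proved to run in nearly linear time with a logarithmic dependence on $\epsilon$, even for the Frobenius norm and $i_+(A)=2$.

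We obtain two results, both for $a_{ii}\ge1$ and $L\ge0$.

The first is that $\operatorname{rank}X_*\le i_+(G)$, for every $k$ (Theorem 2.1). This contains (1.2), and it covers the weighting of each correlation by the number of observations behind it.

The second and main result is Theorem 3.7. Given $r\ge i_+(G)$, a randomized algorithm finds, with high probability, a correlation matrix within $\epsilon$ of $X_*$ using

$$\widetilde O(r)\ \text{products of } G \text{ with a vector}\quad\text{and}\quad \widetilde O(nk^2r^7+k^4r^{10})\ \text{further operations}. \tag{1.3}$$

The tilde hides powers of the logarithms of $n$, $1/\epsilon$, the size of the data and the reciprocal of the failure probability. For $k=1$ the term $nr^7$ improves to $nr^6$. Thus for dense $A$, $k=1$ and $r\le n^{1/5}$, the whole computation costs $\widetilde O(n^2r)$. Up to logarithms, this is the cost of one conventional multiplication of $A$ by an $n\times r$ matrix. The negative eigenvalues of $A$ may be arbitrary in number and distribution. The constants and exponents are large, so this is a complexity result and we make no claim of practical speed.

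The idea is that after scaling by any feasible positive diagonal matrix of Lagrange multipliers, the negative eigenvalues of $G$ have total modulus at most $r$. A sketch with $O(r)$ vectors then gives a low-rank model of $G$ that is accurate enough to reduce the error by a fixed factor.

Several ingredients are borrowed. Playing the two ends of a spectrum against each other through the trace goes back at least to Hoffman [8], and a small number of large eigenvalues is exploited for fast Max-Cut approximation in [1]. Low-rank models and factorizations for semidefinite programs appear in [5] and [3]. We use the range finder of Halko, Martinsson and Tropp [4] and the cutting plane method of Vaidya [20] as black boxes.

Section 2 contains the rank theorem and its quantitative form. In Section 3 we develop the algorithm. Lower bounds are given in Section 4, and Section 5 lists some limitations.

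## 2 Theory

We use the inner product $\langle X,Y\rangle=\operatorname{trace}(X^TY)$, and $e$ denotes a vector of ones. For symmetric $A$, the matrix $A_+$ is obtained by setting the negative eigenvalues to zero. We repeatedly use Schur's theorem that the Hadamard product of positive semidefinite matrices is positive semidefinite.

The known optimality condition for (1.1) ([6, Thm. 2.4 and the remark after it], [9, Thm. 2.2]) says that there is a diagonal $D_*$ with

$$Z_*:=D_*+L\circ X_*-G\ge0,\qquad Z_*X_*=0. \tag{2.1}$$

**Theorem 2.1** *If $L\ge0$ and $a_{ii}\ge1$ for all $i$, then $D_*\ge0$ and*

$$\operatorname{rank}X_*\le i_+(G)\le k\,i_+(A).$$

*If $L$ is not positive semidefinite, then $\operatorname{rank}X_*>i_+(G)$ for some $A$ with unit diagonal.*

**Proof.** The diagonal of (2.1) gives $(D_*)_{ii}=(Z_*)_{ii}+l_{ii}(a_{ii}-1)\ge0$.

Since $L$ has positive entries, the leading term $ww^T$ of its spectral decomposition can be taken with all $w_i>0$, and $L-ww^T\ge0$. Let $W=\operatorname{diag}(w_i)$ and let $x=X_*y\ne0$. Then $Z_*x=0$, so

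$$x^TGx=x^TD_*x+x^T(L\circ X_*)x\ge (Wx)^TX_*(Wx).$$

The right-hand side is positive, because $X_*Wx=0$ would imply $x^TWx=y^TX_*Wx=0$. Hence $G$ is positive definite on the range of $X_*$, which proves the first inequality. The second follows from $G\le L\circ A_+$ and $\operatorname{rank}(L\circ A_+)\le k\operatorname{rank}A_+$.

For the last part take $A=(1-t)ee^T+tI$ with $0<t<1$. Then $X_*=A$ has rank $n$, while $L\circ A$ has a negative eigenvalue for small $t$. ∎

To apply the theorem, suppose that $n$ series are observed on some of $m$ days, and let $M\in\{0,1\}^{n\times m}$ record which values are present. Centre each series, scale its observed values to have mean square 1, and store the results in $U\in\mathbb R^{n\times m}$, with zeros for missing values. Suppose every pair of series has a day in common, and set

$$L=MM^T,\qquad a_{ij}=(UU^T)_{ij}/l_{ij}. \tag{2.2}$$

Each $a_{ij}$ is an average over $l_{ij}$ days, and its squared error is weighted by that count. Weights built from these counts are used, for example, in [18].

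**Corollary 2.2** *For the data and weights (2.2), $\operatorname{rank}X_*\le m$, whatever the spectrum of $A$.*

**Proof.** We have $a_{ii}=1$, $L\ge0$ and $G=UU^T$. ∎

From now on we assume that $n\ge2$, $L\ge0$, $a_{ii}\ge1$ and $i_+(G)\le r\le n$. We need a version of Theorem 2.1 that applies away from the solution. For symmetric $F$ define

$$K=\{\,X\ge0 : x_{ii}\le1,\ i=1{:}\,n\,\},\qquad q(X)=\tfrac12\|X\|_H^2,\qquad f_F(X)=q(X)-\langle F,X\rangle .$$

Note that $f_G(X)$ differs from $\frac12\|A-X\|_H^2$ by a constant. A *certificate for $F$* is a pair $(T,D)$, with $T\in K$ and $D\ge0$ diagonal, whose *slack*

$$Z=D+L\circ T-F$$

is positive semidefinite. Its *value* is $\ell(T,D)=-\operatorname{trace}D-q(T)$, a concave function of $(T,D)$.

**Lemma 2.3** *If $(T,D)$ is a certificate for $F$ and $X\in K$, then*

$$f_F(X)-\ell(T,D)=q(X-T)+\langle Z,X\rangle+\langle D,I-X\rangle, \tag{2.3}$$

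*and all three terms on the right are nonnegative.*

**Proof.** Substitute $q(X-T)=q(X)-\langle L\circ T,X\rangle+q(T)$ and the definition of $Z$. Nonnegativity follows from $Z,X,D\ge0$ and $x_{ii}\le1$. ∎

By Theorem 2.1, $(X_*,D_*)$ is a certificate for $G$, and by (2.1) and (2.3) its value is $f_*:=f_G(X_*)$. Therefore $f_*=\min_Kf_G$. Moreover, every certificate for $G$ satisfies

$$\tfrac12\|T-X_*\|_H^2\le f_*-\ell(T,D). \tag{2.4}$$

The next result is the basis of the algorithm.

**Theorem 2.4** *Let $(T,D)$ be a certificate for $G$ with $D>0$ and slack $Z$. Put $\widetilde G=D^{-1/2}GD^{-1/2}$ and $\widetilde Z=D^{-1/2}ZD^{-1/2}$. Then $\widetilde Z$ has at most $r$ eigenvalues less than 1, and the singular values of $\widetilde G$, in decreasing order, satisfy*

$$\sum_{j>r}\sigma_j(\widetilde G)\le r. \tag{2.5}$$

**Proof.** Let $E=I-\widetilde Z=D^{-1/2}(G-L\circ T)D^{-1/2}$. Since $L\circ T\ge0$ we have $E\le\widetilde G$. Hence $i_+(E)\le r$, which is the first claim.

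Since $Z\ge0$, no eigenvalue of $E$ exceeds 1, so the positive eigenvalues sum to at most $r$. The diagonal of $E$ is nonnegative, because $g_{ii}\ge l_{ii}\ge l_{ii}t_{ii}$. Thus $\operatorname{trace}E\ge0$, and the moduli of the negative eigenvalues of $E$ sum to at most $r$.

By monotonicity of eigenvalues the same is true of $\widetilde G\ge E$. Finally, $\widetilde G$ has at most $r$ positive eigenvalues, and (2.5) follows. ∎

## 3 Computation

We count exact arithmetic operations. As is customary, a spectral decomposition of a symmetric matrix of order $m$ is counted as $O(m^3)$ operations.

Scaling $H$ does not change $X_*$, so we assume that all $l_{ij}\ge1$. Then $\|\cdot\|_F\le\|\cdot\|_H$. We are given $r$, a factorization $L=\sum_{j=1}^kw_jw_j^T$, and a number

$$\beta\ge n\,\max_{i,j}l_{ij}\,\max_{i,j}|a_{ij}|.$$

In particular $n\le\beta$, $\|G\|_F\le\beta$, and $\|L\circ X\|_F\le\beta$ for $X\in K$.

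We first minimize $f_F$ for a matrix $F$ of low rank. We then show how to choose such an $F$ as a model of $G$, and finally we alternate these two steps.

### 3.1 Low-Rank Problems

Vaidya's method [20] applies to a convex set in $\mathbb R^d$ that is given by a separation oracle, lies within distance $\Sigma\ge2$ of the origin, and contains a ball of radius $\xi<1$. It finds a point of the set with $O(d\log(d\Sigma/\xi))$ oracle calls and $O(d^4\log(d\Sigma/\xi))$ further operations. We use it in the following form.

**Lemma 3.1** *Let $\mathcal C\subset\mathbb R^d$ be a closed convex set within distance $\Sigma$ of the origin. Suppose an oracle returns a separating hyperplane for $x\notin\mathcal C$ and some vector $v(x)$ for $x\in\mathcal C$. At the cost just stated we can generate queries with the following property. Whenever the ball of radius $\xi$ about a point $z$ lies in $\mathcal C$, some query $x\in\mathcal C$ satisfies*

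$$\langle v(x),x-z\rangle\le\xi\|v(x)\|.$$

**Proof.** Run Vaidya's method for the stated number of calls. Answer a query $x\in\mathcal C$ with the half-space $\{y:\langle v(x),y-x\rangle\le0\}$, and stop if $v(x)=0$. If the conclusion fails for $z$, then every query lies outside the ball about $z$ and every answer is a valid separation from that ball. This contradicts the guarantee of the method. ∎

Throughout this subsection

$$F=PP^T-RR^T,\qquad P,R\in\mathbb R^{n\times p},\qquad p\le n,\qquad \|P\|_2^2,\ \|R\|_2^2\le2\beta^2, \tag{3.1}$$

and $X_F$ is the minimizer of $f_F$ over $K$. No condition is placed on the diagonal of $F$. Fix $\rho\in(0,1)$, to be chosen later. The letter $c$ denotes explicit bounds that are at most a fixed power of $\beta/\rho$; it may change from line to line.

Let $\mathcal Y$ be the set of $n\times p$ matrices whose rows have 2-norm at most 1. For positive definite $B\in\mathbb R^{p\times p}$ define

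$$\begin{aligned}
\varphi(X)&=q(X)+\langle RR^T+\rho I,X\rangle,\\
h_B(Y)&=\varphi(YY^T)-2\langle PB^{1/2},Y\rangle,\\
\psi(B)&=\operatorname{trace}B+\min_{Y\in\mathcal Y}h_B(Y).
\end{aligned}$$

The next lemma reduces the problem to a convex one of order $p$. The block matrix in its proof is the one familiar from the distance between covariance matrices [13].

**Lemma 3.2** *The function $h_B$ has a unique minimizer $Y_B$ in $\mathcal Y$, and*

$$h_B(Y)\ge h_B(Y_B)+\rho\|Y-Y_B\|_F^2,\qquad Y\in\mathcal Y. \tag{3.2}$$

*The function $\psi$ is convex and differentiable, and $\nabla\psi(B)=I-J$, where*

$$B^{1/2}J+JB^{1/2}=P^TY_B+Y_B^TP. \tag{3.3}$$

*Moreover, with $B_0=P^TX_FP+2\rho I$,*

$$f_F(Y_BY_B^T)\le\psi(B),\qquad \psi(B_0)\le f_F(X_F)+3\rho n. \tag{3.4}$$

**Proof.** On the positive semidefinite cone $q$ is convex, and it is nondecreasing because its gradient $L\circ X$ is positive semidefinite. Hence $\varphi$ has these two properties as well. The map $Y\mapsto YY^T$ is convex for the semidefinite ordering. It follows that $h_B(Y)-\rho\|Y\|_F^2$ is convex, which gives uniqueness and (3.2).

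We claim that

$$\psi(B)=\min\Big\{\operatorname{trace}B+\varphi(X)-2\langle P,S\rangle : X\in K,\ \begin{bmatrix}X&S\\S^T&B\end{bmatrix}\ge0\Big\}. \tag{3.5}$$

Each $Y\in\mathcal Y$ gives a feasible pair $X=YY^T$, $S=YB^{1/2}$ with objective value $\operatorname{trace}B+h_B(Y)$. Conversely, for a feasible pair, $Y=SB^{-1/2}$ satisfies $YY^T\le X$ by taking a Schur complement. Then $Y\in\mathcal Y$ and $\varphi(YY^T)\le\varphi(X)$. This proves (3.5).

The problem (3.5) is jointly convex in $(B,X,S)$, so $\psi$ is convex. Since $Y_B$ is unique, Danskin's theorem shows that $\psi$ is differentiable, with derivative $\operatorname{trace}\Delta-2\langle P^TY_B,\Delta'\rangle$ in a symmetric direction $\Delta$. Here $\Delta'$ is the derivative of the square root, which solves $B^{1/2}\Delta'+\Delta'B^{1/2}=\Delta$. This Lyapunov operator is self-adjoint, and (3.3) follows.

The first inequality in (3.4) comes from the identity

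$$\operatorname{trace}B+h_B(Y)=f_F(YY^T)+\rho\|Y\|_F^2+\|B^{1/2}-P^TY\|_F^2.$$

For the second, take $X=X_F$ and $S=X_FP$ in (3.5). The objective value is $f_F(X_F)+\rho\operatorname{trace}X_F+2\rho p$. ∎

Let $\mathcal B=\{B=B^T:\rho I\le B\le5\beta^3I\}$. We compute $Y_B$ through a dual problem whose dimension does not depend on $n$.

**Lemma 3.3** *Given $B\in\mathcal B$ and $\sigma\in(0,1)$, we can compute $Y\in\mathcal Y$ with $\|Y-Y_B\|_F\le\sigma$ in*

$$O\big((nk^2p^5+k^4p^8)\log^2(\beta/(\rho\sigma))\big)$$

*operations. For $k=1$, $p^5$ can be replaced by $p^4$.*

**Proof.** Put $W_j=\operatorname{diag}(w_j)$ and

$$\mu(Y)=\big(\sqrt2R^TY,\ Y^TW_1Y,\ \dots,\ Y^TW_kY\big).$$

We regard $\mu(Y)$ as a point $u=(u_0,\dots,u_k)$ of a Euclidean space of dimension $d\le(k+1)p^2$, with $u_1,\dots,u_k$ symmetric. Then

$$h_B(Y)=\tfrac12\|\mu(Y)\|^2+\rho\|Y\|_F^2-2\langle PB^{1/2},Y\rangle,$$

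and $\|\mu(Y)\|\le3\beta^2$ on $\mathcal Y$. Define

$$\Phi(Y,u)=\langle u,\mu(Y)\rangle+\rho\|Y\|_F^2-2\langle PB^{1/2},Y\rangle .$$

This function separates over the rows $y_i^T$ of $Y$:

$$\Phi(Y,u)=\sum_{i=1}^n\big(y_i^TM_i(u)y_i-2b_i(u)^Ty_i\big),\qquad M_i(u)=\rho I+\sum_{j=1}^k(w_j)_i\,u_j,$$

where $b_i(u)^T$ is the $i$th row of $PB^{1/2}-Ru_0/\sqrt2$.

Let $u_B=\mu(Y_B)$. In terms of the rows of $Y_B$ we have $M_i(u_B)=\rho I+\sum_{j=1}^nl_{ij}y_jy_j^T\ge\rho I$. By the chain rule, $\Phi(\cdot,u_B)$ and $h_B$ have the same gradient at $Y_B$. The first-order optimality condition for $Y_B$ therefore gives

$$\Phi(Y,u_B)\ge\Phi(Y_B,u_B)+\rho\|Y-Y_B\|_F^2,\qquad Y\in\mathcal Y. \tag{3.6}$$

Take

$$\mathcal C=\{\,u:\|u\|\le4\beta^2,\ M_i(u)\ge\tfrac12\rho I,\ i=1{:}\,n\,\}.$$

Since $\sum_j(w_j)_i^2=l_{ii}\le\beta$, this set contains the ball of radius $\xi$ about $u_B$ whenever $\xi\le\rho/(2\beta)$. Spectral decompositions of the $M_i(u)$ provide a separation oracle.

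For $u\in\mathcal C$, the $i$th term of $\Phi$ is minimized over the unit ball by $(M_i+\lambda I)^{-1}b_i$, where $\lambda\in[0,\|b_i\|_2]$ is the least nonnegative value that makes this vector feasible. The vector is $c$-Lipschitz in $\lambda$. Bisection, keeping the feasible end of the interval, thus yields $Y_u\in\mathcal Y$ with

$$\Phi(Y_u,u)\le\Phi(Y_B,u)+\xi. \tag{3.7}$$

The oracle returns $v(u)=u-\mu(Y_u)$. One call costs $O(n(kp^2+p^3)\log(c/\xi))$ operations. For $k=1$ the $M_i$ share their eigenvectors, and the cost is $O(np^2\log(c/\xi))$.

Adding (3.7) to (3.6) with $Y=Y_u$, we obtain

$$\rho\|Y_u-Y_B\|_F^2\le\xi+\langle u-u_B,u_B-\mu(Y_u)\rangle=\xi+\langle v(u),u-u_B\rangle-\|u-u_B\|^2.$$

By Lemma 3.1 with $z=u_B$, some query has $\|Y_u-Y_B\|_F\le c\,\xi^{1/2}$. Return the computed $Y_u$ with the smallest value of $h_B$. As $h_B$ is $c$-Lipschitz on $\mathcal Y$, (3.2) shows that the returned matrix is within $c\,\xi^{1/4}$ of $Y_B$. It suffices to take $\xi=\sigma^4/c$. The cost follows from Lemma 3.1 with $d=O(kp^2)$. ∎

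**Theorem 3.4** *Let $F$ satisfy (3.1) and let $0<\tau<1$. We can compute $Y\in\mathcal Y$ and a certificate $(YY^T,D)$ for $F$ with value at least $\min_Kf_F-\tau$ in*

$$O\big((nk^2p^7+k^4p^{10})\log^3(\beta/\tau)\big)$$

*operations. For $k=1$, $p^7$ can be replaced by $p^6$.*

**Proof.** Let $\sigma\le\rho$. Since $\|P^TX_FP\|_2\le2\beta^3$, the set $\mathcal B$ contains the ball of radius $\sigma$ about $B_0$. Apply Lemma 3.1 to $\mathcal B$, with $\xi=\sigma$. At a query $B\in\mathcal B$, compute $Y$ by Lemma 3.3 and let $v(B)=I-J$, where $J$ solves (3.3) with $Y$ in place of $Y_B$. Because $B\ge\rho I$, we have $\|v(B)\|_F\le c$ and $\|v(B)-\nabla\psi(B)\|_F\le c\sigma$.

Some query therefore satisfies

$$\psi(B)-\psi(B_0)\le\langle\nabla\psi(B),B-B_0\rangle\le c\sigma.$$

Among all the computed $Y$, choose the one for which $T=YY^T$ has the smallest value of $f_F$. By (3.4) and Lipschitz continuity,

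$$f_F(T)\le f_F(X_F)+3\rho n+c\sigma\le f_F(X_F)+4\rho n,$$

on taking $\sigma=\rho/c$.

It remains to find $D$. The set $K$ has interior points, so the Karush–Kuhn–Tucker conditions hold at $X_F$. They provide a certificate $(X_F,D_F)$ for $F$, with slack $Z_F$, such that $Z_FX_F=0$ and $(D_F)_{ii}(1-(X_F)_{ii})=0$ for all $i$. By (2.3) its value is $f_F(X_F)$, and

$$\|T-X_F\|_F\le\zeta:=(8\rho n)^{1/2}.$$

Let $\Gamma(X)$ be the diagonal part of $(F-L\circ X)X$. The two complementarity conditions give $D_F=\Gamma(X_F)$. We also have

$$\|L\circ(T-X_F)\|_2\le\beta\zeta,\qquad \|\Gamma(T)-\Gamma(X_F)\|_2\le(3\beta^2+\beta)\zeta.$$

Hence $D=\Gamma(T)+4\beta^2\zeta I$ satisfies

$$D_F+\beta\zeta I\le D\le D_F+8\beta^2\zeta I.$$

The left inequality shows that $(T,D)$ is a certificate for $F$. The right one, with $|q(T)-q(X_F)|\le\beta\zeta$, shows that its value is at least $f_F(X_F)-9\beta^3\zeta$. Choose $\rho$ so that $9\beta^3\zeta=\tau$.

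The matrix $D$ is computed from the factors in $O(nkp^2)$ operations. The cost is dominated by the $O(p^2\log(\beta/\tau))$ applications of Lemma 3.3. ∎

### 3.2 Low-Rank Models

Let $(T,D)$ be a certificate for $G$ with $D>0$, and let $Z$, $\widetilde Z$ and $\widetilde G$ be as in Theorem 2.4. We seek a model $F$ whose error $F-G$ is small relative to $Z$. Because $Z$ may be nearly singular, the model must be very accurate in a few directions. We find these directions from a previous, cruder model $F^-$.

For an integer $s\ge1200r$ the construction is as follows.

1. Let the columns of $V$ be orthonormal eigenvectors of $\widehat Z=D^{-1/2}(D+L\circ T-F^-)D^{-1/2}$ for all its eigenvalues less than $2/3$.
2. Draw a standard Gaussian $\Omega\in\mathbb R^{n\times2s}$, or take $\Omega=I$ if $2s>n$. Let the columns of $Q$ be an orthonormal basis for the range of $[V,\ \widetilde G\Omega]$.
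3. With $C=\widetilde GQ-\frac12QQ^T\widetilde GQ$, set $F=D^{1/2}(QC^T+CQ^T)D^{1/2}$.

**Lemma 3.5** *Suppose that $\pm(F^--G)\le Z/3$. Then the construction uses at most $5s$ products of $G$ with a vector, and $F$ has at most $p=\min(3s,n)$ eigenvalues of each sign. With probability at least $1-6\exp(-s)$,*

$$\pm(F-G)\le Z/8.$$

**Proof.** The hypothesis gives $\frac23\widetilde Z\le\widehat Z\le\frac43\widetilde Z$. By Theorem 2.4, $V$ has at most $r$ columns. Hence $Q$ has at most $p$ columns, and the count of products follows. The bound on the inertia follows from

$$2(QC^T+CQ^T)=(Q+C)(Q+C)^T-(Q-C)(Q-C)^T.$$

Let $\Pi=I-QQ^T$. Since $\widehat Z\ge0$, the definition of $V$ gives $\widehat Z\ge\frac23(I-VV^T)\ge\frac23\Pi$. Thus

$$\Pi\le2\widetilde Z. \tag{3.8}$$

Direct multiplication shows that

$$F-G=-D^{1/2}\,\Pi\widetilde G\Pi\,D^{1/2}. \tag{3.9}$$

If $\Omega=I$ this is zero. Otherwise we apply [4, Cor. 10.9], with target rank and oversampling both equal to $s$. It states that, with probability at least $1-6\exp(-s)$, the component of $\widetilde G$ orthogonal to the range of $\widetilde G\Omega$ has 2-norm at most

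$$(1+17\sqrt2)\,\sigma_{s+1}+\frac{8\sqrt{2s}}{s+1}\Big(\sum_{j>s}\sigma_j^2\Big)^{1/2},$$

where $\sigma_j=\sigma_j(\widetilde G)$. By (2.5), $\sigma_{s+1}\le r/(s+1-r)\le2r/s$, and so $\sum_{j>s}\sigma_j^2\le2r^2/s$. Therefore $\|\Pi\widetilde G\|_2\le69r/s\le1/16$. It follows from (3.8) that

$$\pm\Pi\widetilde G\Pi\le\Pi/16\le\widetilde Z/8,$$

and (3.9) completes the proof. ∎

### 3.3 The Refinement Method

A certificate for the model need not be a certificate for $G$. Averaging it with the current certificate repairs this. The averaging also keeps the model accurate enough to serve as $F^-$ on the next step.

**Algorithm 3.6** *Given $\epsilon,\delta\in(0,1)$, this algorithm returns the factor $Y$ of a correlation matrix $YY^T$ that approximates $X_*$.*

> $N=\lceil2\log(256\beta n^3/\epsilon^2)\rceil$, $\ \tau=\epsilon^2/(80n^2)$, $\ s=1200r+\lceil\log(6N/\delta)\rceil$
>
> $T_0=0$, $\ D_0=4\beta I$, $\ F_0=0$
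>
> for $j=1{:}\,N$
>
> $\quad$ Build $F_j$ from $(T_{j-1},D_{j-1})$ as in Section 3.2, with $F^-=F_{j-1}$.
>
> $\quad$ Compute a certificate $(T',D')$ for $F_j$ by Theorem 3.4, with tolerance $\tau$.
>
> $\quad$ $T_j=(T_{j-1}+T')/2$, $\ D_j=(D_{j-1}+D')/2$
>
> end
>
> Let $\widehat Y\widehat Y^T$, with $\widehat Y\in\mathbb R^{n\times r}$, be a best approximation to $T_N$ of rank at most $r$.
>
> Scale the rows of $\widehat Y$ to unit 2-norm to obtain $Y$.

All the $T_j$ and $F_j$ are held in factored form. We can now state the main result.

**Theorem 3.7** *Let $a_{ii}\ge1$ for all $i$, let $L=H\circ H$ be positive semidefinite of rank $k$, and let $i_+(L\circ A)\le r$. With $\beta$ as above, put*

$$\Lambda=\log(4\beta/\epsilon),\qquad \bar r=r+\log(\Lambda/\delta).$$

*With probability at least $1-\delta$, Algorithm 3.6 returns a correlation matrix $YY^T$ of rank at most $r$ such that*

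$$\|YY^T-X_*\|_F\le\epsilon,$$

*using $O(\bar r\Lambda)$ products of $L\circ A$ with a vector and*

$$O\big((nk^2\bar r^{\,7}+k^4\bar r^{\,10})\Lambda^4\big)$$

*further operations. For $k=1$, $\bar r^{\,7}$ can be replaced by $\bar r^{\,6}$.*

**Proof.** Write $Z_j=D_j+L\circ T_j-G$, $\ell_j=\ell(T_j,D_j)$ and $\gamma_j=f_*-\ell_j$. We prove by induction that, provided no application of Lemma 3.5 fails, $(T_j,D_j)$ is a certificate for $G$ with

$$D_j>0,\qquad \pm(F_j-G)\le Z_j/3,\qquad \gamma_j\le4\beta n\,(9/16)^j+8\tau/7. \tag{3.10}$$

Each step uses a fresh $\Omega$, so the total probability of failure is at most $6N\exp(-s)\le\delta$.

For $j=0$ we have $Z_0\ge3\beta I$ and $\pm G\le\beta I$. Also $\gamma_0\le4\beta n$, since $f_*\le f_G(0)=0$.

Assume the claim for $j-1$. Lemma 3.5 gives

$$\pm(F_j-G)\le Z_{j-1}/8. \tag{3.11}$$

We check that Theorem 3.4 applies. Since $f_*\ge-\beta n$, we have $\operatorname{trace}D_{j-1}\le\gamma_{j-1}-f_*\le6\beta n$. Hence $\|Z_{j-1}\|_2\le8\beta n$ and $\|F_j\|_2\le2\beta^2$. The spectral decomposition of $F_j$ thus gives a representation (3.1) with $p=\min(3s,n)$.

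Let $Z'\ge0$ be the slack of $(T',D')$ as a certificate for $F_j$. By (3.11),

$$Z_j=\tfrac12\big(Z_{j-1}+Z'+F_j-G\big)\ge\tfrac7{16}Z_{j-1}.$$

So $(T_j,D_j)$ is a certificate for $G$, with $D_j\ge D_{j-1}/2>0$ and $\pm(F_j-G)\le\frac27Z_j\le Z_j/3$.

For any $X\in K$, (3.11) and Lemma 2.3 give

$$\begin{aligned}
f_{F_j}(X)&\ge f_G(X)-\tfrac18\langle Z_{j-1},X\rangle\\
&\ge f_G(X)-\tfrac18\big(f_G(X)-\ell_{j-1}\big)\\
&\ge f_*-\tfrac18\gamma_{j-1}.
\end{aligned}$$

Therefore $\ell(T',D')\ge f_*-\gamma_{j-1}/8-\tau$. By concavity of $\ell$,

$$\gamma_j\le\tfrac12\big(\gamma_{j-1}+\tfrac18\gamma_{j-1}+\tau\big)=\tfrac9{16}\gamma_{j-1}+\tfrac12\tau,$$

which completes the induction.

The choices of $N$ and $\tau$ give $\gamma_N\le\epsilon^2/(32n^2)$. By (2.4), $\|T_N-X_*\|_F\le\eta:=\epsilon/(4n)$. Theorem 2.1 gives $\operatorname{rank}X_*\le r$, so $\widehat T=\widehat Y\widehat Y^T$ is within $\eta$ of $T_N$, and hence within $2\eta$ of $X_*$. As $\widehat T\le T_N$, its diagonal entries lie in $[1-2\eta,1]$. The scaling is therefore well defined, and it changes each entry by at most $2\eta$. Thus

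$$\|YY^T-X_*\|_F\le2\eta+2n\eta\le\epsilon.$$

Finally, $N=O(\Lambda)$ and $p=O(s)=O(\bar r)$, so the number of products is at most $5sN=O(\bar r\Lambda)$. The matrix $T_j$ has a factor with at most $Np$ columns. Hence $\widehat Z-I$ is available in factored form with $O(kNp)$ columns, and a QR factorization followed by a spectral decomposition gives $V$ in $O(nk^2N^2p^2)$ operations. The same bound covers the rest of the construction of $F_j$, its spectral decomposition, and the final truncation. The $N$ applications of Theorem 3.4 dominate and give the stated cost. ∎

The rate $9/16$ in (3.10) is global and does not depend on $n$, $A$ or $H$.

A product with $G$ costs $O(n^2)$ operations for dense $A$, and $O(knm)$ if $A$ is given by factors with $m$ columns. For the missing data problem (2.2) we have $k\le m$ and can take $r=\min(m,n)$ and $\beta=nm^2$. Since $G=UU^T$, that problem is solved in $\widetilde O(n\,m^{O(1)})$ operations, directly from $U$ and $M$.

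## 4 Lower Bounds

In this section the norm is the Frobenius norm. We first show that the number of products in Theorem 3.7 is optimal up to logarithmic factors. The proof uses a standard conditioning argument for Gaussian matrices; compare [16].

**Theorem 4.1** *There is a constant $r_0$ such that the following holds for $n\ge r\ge r_0$. Suppose a randomized algorithm accesses $A$ only through matrix–vector products. Suppose that, for every $A$ with $a_{ii}\ge1$, $|a_{ij}|\le3$ and $i_+(A)\le r$, it finds $X$ with $\|X-X_*\|_F\le1$ with probability at least $2/3$. Then it needs more than $(r-1)/2$ products in the worst case.*

**Proof.** Let $m=r-1$ and $t=1/(4\sqrt m)$. Let $E$ be a standard Gaussian vector in the space of symmetric $m\times m$ matrices with the Frobenius norm, and let $E_0$ be its off-diagonal part. Take the block diagonal matrix $A=\operatorname{diag}(2I+tE,\ ee^T)$.

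With probability tending to 1 as $m\to\infty$ we have $\|tE\|_2\le1/2$. In that event $A$ satisfies the hypotheses and $\|tE_0\|_2\le1$. Resetting the diagonal of $A$ to ones then gives a correlation matrix, so $X_*=\operatorname{diag}(I+tE_0,\ ee^T)$.

Suppose the algorithm uses at most $m/2$ products. Condition on its random choices and on the answers it receives. The component of $E$ in the space of symmetric matrices that annihilate the first $m$ coordinates of every query is still standard Gaussian. This space has dimension at least $m^2/8$, so it contains a subspace $\mathcal S$ of matrices with zero diagonal, of dimension at least $m^2/8-m$.

The projections of $E$ and $E_0$ onto $\mathcal S$ agree. Success therefore requires a standard Gaussian vector in $\mathcal S$ to lie in a specified ball of radius $1/t=4\sqrt m$. The probability of this tends to 0, which is a contradiction for large $m$. ∎

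Next we show that a small value of $r$ does not limit the number of steps of alternating projections. For the Frobenius norm, Algorithm 3.3 of [6] takes the form

$$R_1=A,\qquad X_j=(R_j)_+,\qquad R_{j+1}=R_j+I-\operatorname{diag}(X_j),$$

where $\operatorname{diag}(X_j)$ denotes the diagonal part.

**Theorem 4.2** *For $n=3m\ge6$ there is a matrix $A$ with unit diagonal, entries in $\{0,1\}$ and $i_+(A)=2$ such that*

$$\|X_j-X_*\|_F\ge\tfrac15(1-3/n)^{j-1},\qquad j\ge1.$$

**Proof.** Take $A=A_3\otimes ee^T$ with $e\in\mathbb R^m$, where

$$A_3=\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix}$$

is the example from [6, Sec. 2], with eigenvalues $1$ and $1\pm\sqrt2$. By [6, Thm. 3.4], $R_j-A$ is diagonal and negative semidefinite.

Suppose that $R_j=A+\Theta_j\otimes I$ with $\Theta_j$ diagonal, as is true for $j=1$. Then

$$R_j=(A_3+\Theta_j/m)\otimes ee^T+\Theta_j\otimes(I-ee^T/m).$$

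The two terms act on orthogonal subspaces and $\Theta_j\le0$, so $X_j=(A_3+\Theta_j/m)_+\otimes ee^T$. Hence the form of $R_j$ persists, with

$$\Theta_{j+1}=\Theta_j-E_j,\qquad E_j=\operatorname{diag}\big((A_3+\Theta_j/m)_+\big)-I.$$

Projection onto the semidefinite cone is nonexpansive, so $\|E_{j+1}-E_j\|_F\le\|E_j\|_F/m$. Thus $\|E_{j+1}\|_F\ge(1-1/m)\|E_j\|_F$. Since $\operatorname{trace}E_1=\sqrt2-1$, we have $\|E_1\|_F\ge1/5$. Comparing diagonals gives $\|X_j-X_*\|_F\ge\|E_j\|_F$, and the result follows. ∎

On this family, alternating projections needs $\Omega(n\log(1/\epsilon))$ projections onto the semidefinite cone as $\epsilon\to0$. Algorithm 3.6 needs $O(\log(n/\epsilon))$ steps.

## 5 Concluding Remarks

When the diagonal entries of $A$ are at least 1 and $H\circ H$ is positive semidefinite, the number of positive eigenvalues of $H\circ H\circ A$ bounds the rank of the nearest correlation matrix. Up to logarithmic factors, it also bounds the number of matrix–vector products needed to find that matrix. Both facts come from the sign of the multipliers and from Schur's product theorem.

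The algorithm offers no gain when $r$ or $k$ is comparable to $n$, and our results do not cover the $W$-norm with nondiagonal $W$. We have neither implemented the algorithm nor analyzed its rounding errors. The high powers of $r$ come entirely from the cutting plane methods in Section 3.1. The convergence proof in Section 3.3 applies to any solver that returns an accurate low-rank certificate for the model, so a faster solver for that subproblem would lower them.

## References

[1] P. Anderson, S. B. Hopkins, A. Rajaraman, and D. Steurer. Faster MAX-CUT on bounded threshold rank graphs. arXiv:2511.11499, 2025.

[2] R. Borsdorf and N. J. Higham. A preconditioned Newton algorithm for the nearest correlation matrix. *IMA J. Numer. Anal.*, 30(1):94–107, 2010.

[3] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Prog.*, 95:329–357, 2003.

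[4] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, 53(2):217–288, 2011.

[5] C. Helmberg and F. Rendl. A spectral bundle method for semidefinite programming. *SIAM J. Optim.*, 10(3):673–696, 2000.

[6] N. J. Higham. Computing the nearest correlation matrix—A problem from finance. *IMA J. Numer. Anal.*, 22(3):329–343, 2002.

[7] N. J. Higham and N. Strabić. Anderson acceleration of the alternating projections method for computing the nearest correlation matrix. *Numer. Algorithms*, 72:1021–1042, 2016.

[8] A. J. Hoffman. On eigenvalues and colorings of graphs. In *Graph Theory and Its Applications*, B. Harris, editor, Academic Press, New York, 1970, pages 79–91.

[9] C. R. Johnson, B. Kroschel, and H. Wolkowicz. An interior-point method for approximate positive semidefinite completions. *Comput. Optim. Appl.*, 9(2):175–190, 1998.

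[10] Y. T. Lee and S. Padmanabhan. An $\widetilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. arXiv:1903.01859, 2019.

[11] J. Malick. A dual approach to semidefinite least-squares problems. *SIAM J. Matrix Anal. Appl.*, 26(1):272–284, 2004.

[12] V. Noferini and F. Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

[13] I. Olkin and F. Pukelsheim. The distance between two random vectors with given dispersion matrices. *Linear Algebra Appl.*, 48:257–263, 1982.

[14] H. Qi and D. Sun. A quadratically convergent Newton method for computing the nearest correlation matrix. *SIAM J. Matrix Anal. Appl.*, 28(2):360–385, 2006.

[15] H. Qi and D. Sun. An augmented Lagrangian dual approach for the H-weighted nearest correlation matrix problem. *IMA J. Numer. Anal.*, 31(2):491–511, 2011.

[16] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proc. 50th ACM Symposium on Theory of Computing*, 2018.

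[17] Z. Song and R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

[18] M. Takada, H. Fujisawa, and T. Nishikawa. HMLasso: Lasso with high missing rate. In *Proc. 28th International Joint Conference on Artificial Intelligence*, 2019.

[19] K.-C. Toh. An inexact primal–dual path following algorithm for convex quadratic SDP. *Math. Prog.*, 112:221–254, 2008.

[20] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Prog.*, 73:291–341, 1996.

[21] A. L. Wang and F. Kılınç-Karzan. Accelerated first-order methods for a class of semidefinite programs. arXiv:2206.00224, 2022.
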